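# On the limits of smoothing acceleration for the maximum generalized eigenvalue: lower bounds and convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishioka, Toyoda, Tanaka and Kanno proposed a heuristic smoothing accelerated projected gradient method (S-APG) for minimizing the maximum generalized eigenvalue of affine symmetric $n\times n$ matrices $(A(x),B(x))$ over a compact convex set. We construct diagonal problems on a box, with data polynomial in $n$, on which S-APG cannot halve the initial error in $n^{n-2}$ iterations, however its stepsizes and smoothing parameters are chosen. The unaccelerated method needs only polynomially many. We then fix the factor $\kappa>2$ by which $B$ varies over the feasible set and let $n$ grow polylogarithmically with the iteration count $k$. The worst-case error of S-APG is then $k^{-2/\kappa}$ up to a factor $\log\log k$, so acceleration is harmful for $\kappa>4$. Our upper bounds assume the proposed parameter schedule and the usual stepsize restriction. They also show that the exponential lower bound is sharp up to a logarithm in the exponent, that S-APG converges as $O(1/k)$ on every fixed problem, and that larger averaging weights, chosen using $\kappa$, give an $O(1/k)$ bound with a polynomial constant.

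## 1 Introduction

Let $A(x)$ and $B(x)\succ0$ be symmetric matrices that depend affinely on $x$, and let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be their generalized eigenvalues. The subject of this paper is the problem

$$\underset{x\in S}{\text{Minimize}}\quad f(x):=\lambda_1(x),\tag{1}$$

where $S$ is compact and convex. Nishioka, Toyoda, Tanaka and Kanno [13] showed that $f$ is pseudoconvex and proved an $O(k^{-1/2})$ rate for a smoothing projected gradient method (S-PG). They also proposed S-APG, which was faster in their experiments. They expected acceleration to help as it does in convex optimization, where the rate improves to about $1/k$, and left the analysis open. We determine how far this improvement goes.

### 1.1 Motivating example

Take integers $n,q\ge2$ and put $p=4q^2$ and $\kappa=2n^2p$. Consider $n$ uncoupled oscillators with masses $x_j\in[1,\kappa]$ and stiffnesses $\kappa+(j-1)pn\,x_j+(n-j)x_{j+1}$. Maximizing the lowest eigenfrequency is problem (1) with

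$$S=[1,\kappa]^n,\qquad B(x)=\operatorname{diag}(x_j),\qquad A(x)=-\operatorname{diag}\bigl(\kappa+(j-1)pn\,x_j+(n-j)x_{j+1}\bigr).\tag{2}$$

The variable $x_{n+1}$ has coefficient zero and does not occur.

Start with every mass at its upper bound. The smoothed gradient holds $x_{j+1}$ there until $x_j$ has dropped by the factor $p$. The $k$-th step of S-APG averages the current point with a feasible point, using a weight close to $2/k$. A drop that begins at iteration $k$ therefore lasts until about iteration $\sqrt p\,k$, and these delays multiply.

### 1.2 Related work

S-APG applies the scheme of Auslender and Teboulle [3], in the form given in [5], to Nesterov's smoothing [11]. Nishioka and Kanno [12] proved an $O(k^{-1}\log k)$ rate for it on convex problems. Our one-step inequality adapts their Lyapunov argument. We know of no earlier convergence theorem or counterexample for S-APG on (1).

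The smoothed objective is quasar-convex with parameter $1/\kappa$, up to a smoothing error. Hinder, Sidford and Sohoni [7] accelerated smooth quasar-convex minimization, and Martínez-Rubio [8] did so under constraints. Their methods use line searches and parameter-dependent weights. The oracle lower bound of [7] is polynomial, so it does not reveal the behavior found here. Enlarging the weights by the reciprocal of the quasar parameter, as we do in Theorem 8(c), is known for the Frank–Wolfe method [9].

Problem-dependent exponents also arise for stochastic approximation with mis-scaled $1/k$ steps [10] and for Nesterov's differential equation [2]. Releasing one coordinate at a time is the zero-chain idea [4], and Du et al. [6] used multiplying delays to trap gradient descent near saddle points. Our objectives have no nonoptimal stationary points, and the delays come from the averaging. The determinant argument in Theorem 9 is the elliptical potential argument used in linear bandits [1].

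### 1.3 Contribution

Let $\kappa$ be the least number such that $B(x)\preceq\kappa B(y)$ for all $x,y\in S$.

First, we prove two lower bounds. On example (2) with $q=n$, S-APG needs more than $n^{n-2}$ iterations to halve the error (Theorem 5). For fixed $\kappa>2$, its error can stay above a constant times $k^{-2/\kappa}$, with bounded diameter and smoothness constants and with $n=O(\log^3k)$ (Theorem 6). Both bounds allow arbitrary stepsizes and the inexact smoothing of [13]. The first allows arbitrary smoothing parameters, and so does the second when $\log n=O(\log^4k)$.

Second, we prove nearly matching upper bounds for the schedule of [13], with exact smoothing and a small enough initial stepsize (Theorems 8 and 9). The worst-case picture is as follows, ignoring factors $\log n$.

| Range | S-APG | Comparison with the $O(k^{-1/2})$ rate of S-PG |
|---|---|---|
| $\kappa<2$ | $O(k^{-1})$ | full acceleration |
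| $\kappa=2$ | $O(k^{-1}\log k)$ | full acceleration up to a logarithm |
| $2<\kappa\le4$ | $\Theta(k^{-2/\kappa})$ | partial acceleration, none at $\kappa=4$ |
| $\kappa>4$ | $\Theta(k^{-2/\kappa})$ | slower |

On every fixed problem, S-APG nevertheless converges as $O(1/k)$. The rate suggested by [13] is thus asymptotically correct, but the wait for it can be exponential in $n$. Our lower bounds concern this family of methods, not all first-order methods.

### 1.4 Paper organization and notation

Section 2 describes the setting and the algorithms. Section 3 contains the lower bounds, Section 4 the upper bounds, and Section 5 some open questions. We use the Euclidean norm for vectors, the spectral norm for matrices, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The projection onto $S$ is $\Pi_S$. We write $f^*$ for the optimal value, $x^*$ for a minimizer, and $\gamma=1/\kappa$.

## 2 Preliminaries

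### 2.1 Problem setting

Throughout, $S\subset\mathbb R^m_{>0}$ is nonempty, compact and convex. The matrices $A(x)=A_0+\sum_ex_eA_e$ and $B(x)=B_0+\sum_ex_eB_e$ are symmetric of order $n\ge2$, and $B(x)\succ0$ on $S$.

The matrix $C(x)=B(x)^{-1/2}A(x)B(x)^{-1/2}$ is smooth near $S$ and has eigenvalues $\lambda_i(x)$. Besides $\kappa$, we use

$$R=\operatorname{diam}S,\qquad M=\max_{x\in S,\ \|h\|=1}\|DC(x)[h]\|,\qquad L=\max_{x\in S,\ \|h\|=1}\|D^2C(x)[h,h]\|.$$

For $\mu>0$, the smooth approximation is

$$\tilde f(x;\mu)=\mu\log\sum_{i=1}^n e^{\lambda_i(x)/\mu}.$$

It is nondecreasing in $\mu$ and satisfies $f\le\tilde f\le f+\mu\log n$. Let $v_i$ be $B(x)$-orthonormal generalized eigenvectors and let $\theta_i=e^{(\lambda_i-\tilde f)/\mu}$, so that $\sum_i\theta_i=1$. By [13, Section 4.1],

$$\nabla\tilde f(x;\mu)=\sum_{i=1}^n\theta_i\bigl[v_i^{\mathrm T}(A_e-\lambda_iB_e)v_i\bigr]_{e=1}^m.\tag{3}$$

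*Inexact smoothing* keeps the first $l$ terms of (3) and rescales their weights to sum to one.

### 2.2 Algorithms

S-PG is the iteration $x^{k+1}=\Pi_S(x^k-\alpha_k\nabla\tilde f(x^k;\mu_k))$ with $\alpha_k=\alpha_0/\sqrt{k+1}$ and $\mu_k=\mu_0/\sqrt{k+1}$. The accelerated scheme starts from $x^0=z^0\in S$ and sets

$$\begin{aligned}
y^k&=(1-\tau_k)x^k+\tau_kz^k,\\
z^{k+1}&=\Pi_S\bigl(z^k-(\alpha_k/\tau_k)\,g^k\bigr),\\
x^{k+1}&=(1-\tau_k)x^k+\tau_kz^{k+1},
\end{aligned}\tag{4}$$

where $g^k$ is $\nabla\tilde f(y^k;\mu_k)$ or its inexact version with $l_k$ terms. S-APG is (4) with

$$\tau_k=1/a_k,\qquad a_0=1,\qquad a_{k+1}=\tfrac12+\sqrt{a_k^2+\tfrac14}.$$

We also allow other weights. For $\nu\ge1$, we say that the weights have *order $\nu$* if they are nonincreasing, lie in $(0,1]$, and satisfy

$$\tau_k\le\frac{\nu}{k+1},\qquad \Delta:=\sum_{k\ge0}\Bigl(\frac{\nu}{k+1}-\tau_k\Bigr)<\infty.$$

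Since $\frac12\le a_{k+1}-a_k\le\frac12+\frac1{8a_k}$, we have $1+\frac k2\le a_k\le1+\frac k2+\frac14\log(k+1)$. Hence the weights of S-APG have order $2$. They also satisfy

$$a_k\le k+1,\qquad a_k\le2a_{k-1},\qquad 1-\tau_k=a_{k-1}^2/a_k^2\qquad(k\ge1).\tag{5}$$

### 2.3 Basic properties

The first lemma comes from the chain-rule computation used in [12] for compliance minimization. Its proof also shows that $\nabla\tilde f$ is Lipschitz on $S$, which was left open in [13].

**Lemma 1.** *For $x,y\in S$ and $h=x-y$, we have $\|\nabla\tilde f(y;\mu)\|\le M$ and*

$$-\tfrac L2\|h\|^2\le\tilde f(x;\mu)-\tilde f(y;\mu)-\langle\nabla\tilde f(y;\mu),h\rangle\le\tfrac12\bigl(L+M^2/\mu\bigr)\|h\|^2.$$

*Proof.* Write $\tilde f=\Phi\circ C$ with $\Phi(X)=\mu\log\operatorname{tr}e^{X/\mu}$. By [11], $\nabla\Phi$ is positive semidefinite with unit trace, and $0\le D^2\Phi[E,E]\le\|E\|^2/\mu$. This gives the gradient bound. Moreover,

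$$D^2\tilde f[h,h]=D^2\Phi\bigl[DC[h],DC[h]\bigr]+\langle\nabla\Phi,D^2C[h,h]\rangle$$

lies between $-L\|h\|^2$ and $(L+M^2/\mu)\|h\|^2$. Integrate along the segment from $y$ to $x$. ∎

The next lemma is a version of the key inequality of [13, Section 4.2]. The constants there are ordinary eigenvalues of $B$. Because the $v_i$ are normalized by $B$, relative constants such as $\kappa$ are needed instead.

**Lemma 2.** *Let $y,u\in S$ and let $Y=\sum_i\theta_iv_iv_i^{\mathrm T}$, evaluated at $(y,\mu)$. Then $\langle Y,B(y)\rangle=1$, the number $w=\langle Y,B(u)\rangle$ lies in $[\gamma,\kappa]$, and*

$$\langle\nabla\tilde f(y;\mu),u-y\rangle\le w\bigl(f(u)-\tilde f(y;\mu)\bigr)+\kappa\mu\log n.$$

*Proof.* Put $w_i=v_i^{\mathrm T}B(u)v_i\in[\gamma,\kappa]$. By (3), $A(y)v_i=\lambda_iB(y)v_i$ and $A(u)\preceq f(u)B(u)$, the left side equals

$$\sum_i\theta_iv_i^{\mathrm T}\bigl(A(u)-\lambda_iB(u)\bigr)v_i\le\sum_i\theta_iw_i\bigl(f(u)-\lambda_i\bigr)=w\bigl(f(u)-\tilde f\bigr)+\mu\sum_iw_i\theta_i\log\frac1{\theta_i}.$$

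The last sum is at most $\kappa\log n$. ∎

For comparison, we restate the rate of [13] in these constants.

**Proposition 3.** *For $k\ge2$, S-PG satisfies*

$$\min_{i\le k}f(x^i)-f^*=O\Bigl(\frac{\kappa\,(R^2/\alpha_0+\alpha_0M^2+\kappa\mu_0\log n)}{\sqrt k}\Bigr),$$

*with an absolute implied constant.*

*Proof.* Lemmas 1 and 2 give

$$\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-2\gamma\alpha_i(f(x^i)-f^*)+2\alpha_i\mu_i\kappa\log n+\alpha_i^2M^2.$$

Sum over $\lceil k/2\rceil\le i\le k$. ∎

## 3 Lower bounds

In this section the $\alpha_k>0$ and $l_k\in\{1,\dots,n\}$ are arbitrary. The proofs apply to each individual run, so these parameters may be chosen adaptively and with full knowledge of the problem.

### 3.1 Diagonal problems on a box

Let $S=\prod_{j=1}^m[\underline x_j,\bar x_j]$ and $x^0=\bar x$. Let $B(x)$ and $A(x)$ be diagonal, with entries $b_j(x)$ and $b_j(x)r_j(x)$, each repeated $N_j$ times. Then $f=\max_jr_j$, and $M$ and $L$ are the maxima over $j$ and $S$ of $\|\nabla r_j\|$ and $\|\nabla^2r_j\|$.

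Both the exact and the inexact gradient at $y$ have the form $g=\sum_j\Theta_j\nabla r_j(y)$, where $\Theta_j\ge0$ and

$$r_j(y)>r_i(y)\quad\Longrightarrow\quad\Theta_j\ge\frac{N_j}{N_i}\,e^{(r_j(y)-r_i(y))/\mu}\,\Theta_i.\tag{6}$$

To see this, note that an eigenvector for $\lambda$ is supported on positions whose ratio equals $\lambda$. Each position of ratio $r_j$ therefore receives a weight proportional to $\omega e^{r_j/\mu}$. Here $\omega\in[0,1]$ is a diagonal entry of the orthogonal projector onto the selected eigenvectors of $C(y)$. If $\Theta_i>0$ and $r_j>r_i$, the whole eigenspace of $r_j$ is selected, so its positions have $\omega=1$. This proves (6) for every way of breaking ties.

Define the progress in coordinate $j$ and its release time by

$$t_j(x)=\frac{\bar x_j-x_j}{\bar x_j-\underline x_j}\in[0,1],\qquad k_j=\min\{k\ge0: t_i(z^{k+1})>0\text{ for some }i\ge j\},$$

with $\min\emptyset=\infty$. Then $k_1\le k_2\le\cdots$. Since $x^k$ and $y^k$ are convex combinations of $z^0,\dots,z^k$,

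$$t_i(x^k)=t_i(y^k)=t_i(z^k)=0\qquad(i\ge j,\ k\le k_j).\tag{7}$$

**Lemma 4.** *Let $j<m$, $\eta\in(0,1)$ and $k=k_{j+1}<\infty$. Suppose that at iteration $k$,*

$$t_j(y^k)\le\eta\ \text{ and }\ t_i(y^k)=0\ \ (i>j)\quad\Longrightarrow\quad g^k_i\le0\ \ (i>j).\tag{8}$$

*Then $k_j<k_{j+1}$ and $\prod_{s=k_j}^{k_{j+1}}(1-\tau_s)<1-\eta$.*

*Proof.* The projection acts coordinatewise, and some $z_i$ with $i>j$ leaves its upper bound at iteration $k$. Hence $g_i^k>0$ for this $i$. By (7) and (8), $t_j(y^k)>\eta$, and therefore $k>k_j$.

We have $t_j(x^{k_j})=0$. Each averaging step retains at least the fraction $1-\tau_s$ of $1-t_j$. Thus $1-\eta>1-t_j(y^k)\ge\prod_{s=k_j}^k(1-\tau_s)$. ∎

### 3.2 An exponential lower bound

**Theorem 5.** *Problem (2) has variation factor $\kappa=8n^2q^2$, and satisfies $R\le\sqrt n\,\kappa$ and $M,L\le3n\kappa$. Run S-APG from $x^0=(\kappa,\dots,\kappa)$ with arbitrary $\alpha_k>0$, $\mu_k>0$ and $l_k$. Then*

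$$f(x^k)-f^*>\tfrac12\bigl(f(x^0)-f^*\bigr)\ge\tfrac12(\kappa-1)\qquad\text{for all }k\le q^{\,n-2}.$$

*The same bound holds for $y^k$ and $z^k$.*

*Proof.* Here $N_j=1$ and

$$r_j(x)=-(j-1)pn-\frac{\kappa+(n-j)x_{j+1}}{x_j}.$$

Differentiation gives the bounds on $M$ and $L$.

We check (8) with $\eta=1-1/p$. Let $y$ satisfy its hypothesis and let $i>j$. Then $y_{i-1}\ge\kappa/p$, and all coordinates from the $i$-th onward equal $\kappa$. Consequently

$$r_{i-1}(y)=-(i-2)pn-\frac{(n-i+2)\kappa}{y_{i-1}}\ge-(i-1)pn>r_i(y),$$

so $\Theta_{i-1}\ge\Theta_i$ by (6). Only $r_{i-1}$ and $r_i$ depend on $x_i$. Therefore

$$g_i=(n-i+1)\Bigl(\frac{\Theta_i}{\kappa}-\frac{\Theta_{i-1}}{y_{i-1}}\Bigr)\le0.$$

Suppose $k_n<\infty$. Lemma 4 gives $k_2\ge1$. For $2\le j<n$, Lemma 4 and (5) give $a_{k_j-1}^2/a_{k_{j+1}}^2<1/p$, and hence

$$a_{k_{j+1}-1}\ge\tfrac12a_{k_{j+1}}>q\,a_{k_j-1}.$$

Thus $k_n\ge a_{k_n-1}\ge q^{n-2}$. This inequality is trivial if $k_n=\infty$. By (7), the last coordinate of $x^k$, $y^k$ and $z^k$ equals $\kappa$ for all $k\le q^{n-2}$.

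Finally, $f(x^0)=-n$ and $f^*\le f(1,\dots,1)=-n-(\kappa-1)$. At any point with $x_n=\kappa$, we have $f(x)\ge r_n(x)=-(n-1)pn-1$. Such a point improves on $f(x^0)$ by at most $n^2p-1<(\kappa-1)/2$. ∎

For $q=n$, all the data are polynomial in $n$. By Proposition 3, S-PG with $\alpha_0=\mu_0=1$ halves the error in polynomially many iterations.

### 3.3 A lower bound for fixed $\kappa$

To obtain the exact exponent, we use many short delays instead of a few long ones.

**Theorem 6.** *Fix $\kappa>1$, $\nu\ge1$ and $\mu_0>0$. There are constants $c,c'>0$, depending only on these numbers, with the following property. For every $K\ge2$ and each case below, there is a diagonal problem on a box, with variation factor $\kappa$ and $R,M,L\le c'$, on which every run of (4) from $\bar x$ with weights of order $\nu$ satisfies*

$$\min_{i\le k}f(x^i)-f^*\ge c\,k^{-\nu/\kappa}\qquad(1\le k\le K).$$

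**(a)** *$\kappa>\nu$, the smoothing parameters satisfy $\mu_k\le\mu_0/(k+1)$, and $n\le c'\log^3K$.*

**(b)** *The $\mu_k>0$ are arbitrary, and $\log n\le c'\log^4K$.*

*Proof.* Implied constants depend only on $\kappa,\nu,\mu_0$.

*Step 1: the problem.* For $j\ge1$, define

$$\eta_j=\tfrac14j^{-2/3},\qquad H_j=\sum_{i<j}\eta_i,\qquad\rho_1=1,\qquad\rho_{j+1}=\rho_j\bigl(1-\gamma\eta_j-4\gamma\eta_j^2\bigr).$$

Then $H_j=\frac34j^{1/3}+O(1)$. Since $\sum_j\eta_j^2<\infty$, we have $\rho_j=\Theta(e^{-\gamma H_j})$. In particular, $\bar\rho=\sum_{j\ge1}\rho_j$ is finite.

Let $S=\prod_{j=1}^m[\gamma/j,\,1/j]$, where $m$ is chosen in Step 4. Put $b_j=jx_j=1-(1-\gamma)t_j$ and

$$r_j=\rho_j-\frac{\gamma\rho_j}{b_j}\Bigl((1+\eta_j)\,t_j-\frac{\eta_j}{\bar\rho}\sum_{j<i\le m}\rho_it_i\Bigr).$$

The functions $b_j$ and $b_jr_j$ are affine, the variation factor is $\kappa$, and $R<2$. The expression in parentheses is bounded by $2$ in absolute value, and its gradient in $x$ has norm $O(j)$. Hence $\|\nabla r_j\|=O(j\rho_j)$ and $\|\nabla^2r_j\|=O(j^2\rho_j)$. Thus $M$ and $L$ are bounded independently of $m$.

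At $t=(1,\dots,1)$, every $r_j$ is nonpositive, so $f^*\le0$. If $t_i(x)=0$ for all $i\ge j$, then $r_j(x)=\rho_j$. By (7),

$$f(x^k)-f^*\ge\rho_j\qquad(k\le k_j).\tag{9}$$

It remains to choose the multiplicities. Let $D_j=\lceil2\bar\rho/(\rho_j\eta_j)\rceil$, so that $\log D_j=O(j^{1/3})$. For an integer $J$ chosen in Step 3, put $N_j=D_jD_{j+1}\cdots D_{J-1}$ if $j<J$, and $N_j=1$ otherwise.

*Step 2: when (8) holds.* Suppose that $t_j(y)\le\eta_j$ and $t_i(y)=0$ for all $i>j$. We have $b_j\ge1-\eta_j$ and $(1+\eta_j)/(1-\eta_j)\le1+3\eta_j$. Hence, for $i>j$,

$$r_j(y)\ge\rho_{j+1}+\gamma\rho_j\eta_j^2\ge r_i(y)+\gamma\rho_j\eta_j^2.$$

At $y$ we also have

$$\frac{\partial r_i}{\partial t_i}\ge-2\gamma\rho_i,\qquad\frac{\partial r_j}{\partial t_i}\ge\frac{\gamma\rho_j\eta_j\rho_i}{\bar\rho},\qquad\frac{\partial r_s}{\partial t_i}\ge0\quad(s\ne i).$$

Since $t_i$ decreases with $x_i$, it follows that $g_i\le0$ whenever $\Theta_j\ge D_j\Theta_i$. By (6), implication (8) therefore holds with $\eta=\eta_j$ provided that

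$$j<J\qquad\text{or}\qquad\mu_k\log D_j\le\gamma\rho_j\eta_j^2.\tag{10}$$

*Step 3: the release times.* Suppose that $k_j<\infty$ and that the conclusion of Lemma 4 holds for every index $i<j$, with $\eta=\eta_i$. Then $k_i+1\ge i$ for $i\le j$, and for $i<j$,

$$\eta_i<\sum_{s=k_i}^{k_{i+1}}\tau_s\le\frac{\nu}{k_i+1}+\nu\log\frac{k_{i+1}+1}{k_i+1}.$$

Summation gives

$$\frac{H_{j'}}{\nu}\le\log(k_{j'}+1)+\sum_{i<j'}\frac1{k_i+1}\qquad(j'\le j).\tag{11}$$

Inserting $k_i+1\ge i$ into (11) yields $k_{j'}+1\ge e^{H_{j'}/\nu}/(ej')$. The sum in (11) is therefore at most $\sum_{i\ge1}e\,i\,e^{-H_i/\nu}<\infty$. A second use of (11) gives

$$k_j+1\ge c_1e^{H_j/\nu},\tag{12}$$

where $c_1\in(0,1]$ depends only on $\nu$, and in particular not on $J$.

In case (b), take $J=m$. Then (10) holds for every $j<m$.

In case (a), choose $J$ such that

$$\mu_0c_1^{-1}e^{-H_j/\nu}\log D_j\le\gamma\rho_j\eta_j^2\qquad\text{for all }j\ge J.$$

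This is possible with $J=O(1)$. Indeed, the ratio of the right side to the left side is $\Omega\bigl(j^{-5/3}e^{(1/\nu-1/\kappa)H_j}\bigr)$, which tends to infinity because $\kappa>\nu$. If (12) holds for $j$, then (10) holds at every iteration $k\ge k_j$, so Lemma 4 applies to the index $j$.

In both cases, induction proves (12) for all $j\le m$. It is trivial when $k_j=\infty$.

*Step 4: conclusion.* Let $m$ be the least index with $c_1e^{H_m/\nu}\ge K+1$. Then $m=O(\log^3K)$. We have $n=m+O(1)$ in case (a), and $\log n=O(m^{4/3})$ in case (b).

For $1\le k\le K$, let $j\le m$ be the least index with $c_1e^{H_j/\nu}\ge k+1$. Then $k\le k_j$ by (12). Minimality of $j$ gives $e^{H_j/\nu}=O(k)$, so $\rho_j=\Omega(k^{-\nu/\kappa})$. The theorem follows from (9). ∎

Take $\nu=2$ and $\kappa>4$ in case (a). After $K$ iterations, S-APG has error $\Omega(K^{-2/\kappa})$. On the same problem, S-PG attains error $O(K^{-1/2}\log\log K)$.

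## 4 Convergence rates

Throughout this section, (4) uses exact gradients, weights of order $\nu$, and

$$\mu_k=\frac{\mu_0}{k+1},\qquad\alpha_k=\frac{\alpha_0}{k+1},\qquad\alpha_0M^2\le\mu_0.\tag{13}$$

This is the schedule of [13] together with a stepsize restriction. We put

$$Q=2\nu^3\kappa\bigl(MR+LR^2+R^2/\alpha_0+\mu_0\log n\bigr).$$

### 4.1 A one-step inequality

Let $Y_k$ be the matrix of Lemma 2 at $(y^k,\mu_k)$. For $u\in S$, define

$$F_k=\tilde f(x^k;\mu_k),\qquad\beta_k=\frac{\tau_k^2}{2\alpha_k},\qquad w_k(u)=\langle Y_k,B(u)\rangle,$$

$$V_k(u)=F_k-f(u)+\beta_k\|z^k-u\|^2.$$

The comparison point $u$ need not be optimal, and we allow it to move.

**Lemma 7.** *We have $f(x^k)-f(u)\le V_k(u)\le Q/\nu$. If $u,u'\in S$ satisfy $f(u')=f(u)$ and $\|u'-u\|\le\tau_kR$, then*

$$V_{k+1}(u')\le\bigl(1-\tau_kw_k(u)\bigr)V_k(u)+\frac{Q}{(k+1)^2}.$$

*Proof.* The first claim follows from $f(x^k)\le F_k\le f(u)+MR+\mu_0\log n$ and $\beta_k\le\nu^2/(2\alpha_0(k+1))$.

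For the second, drop the index $k$ from $\tau,\beta,g,w$, and write $\phi=\tilde f(\cdot\,;\mu_k)$. We have $x^{k+1}-y^k=\tau(z^{k+1}-z^k)$. Lemma 1 and (13) give

$$F_{k+1}\le\phi(x^{k+1})\le\phi(y^k)+\tau\langle g,z^{k+1}-z^k\rangle+\beta\|z^{k+1}-z^k\|^2+\tfrac12\tau^2LR^2.$$

The point $z^{k+1}$ minimizes $\tau\langle g,z\rangle+\beta\|z-z^k\|^2$ over $S$. By strong convexity, the two middle terms sum to at most

$$\tau\langle g,u-z^k\rangle+\beta\|z^k-u\|^2-\beta\|z^{k+1}-u\|^2.$$

Now $\tau(u-z^k)=(x^k-y^k)+\tau(u-x^k)$ and $\|x^k-y^k\|\le\tau R$. Lemmas 1 and 2 give

$$\phi(y^k)+\langle g,x^k-y^k\rangle\le F_k+\tfrac12\tau^2LR^2,$$

$$\langle g,u-x^k\rangle\le w\bigl(f(u)-F_k\bigr)+(1+\kappa)\tau MR+\kappa\mu_k\log n.$$

Combining these inequalities, we obtain

$$F_{k+1}-f(u)+\beta\|z^{k+1}-u\|^2\le(1-\tau w)V_k(u)+\tau\kappa\beta R^2+\tau^2(LR^2+2\kappa MR)+\tau\kappa\mu_k\log n.$$

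Since the weights are nonincreasing, $\beta_{k+1}\le\beta+\tau^2/(2\alpha_0)$. Replacing $\beta$ by $\beta_{k+1}$ on the left therefore adds at most $\tau^2R^2/(2\alpha_0)$. Replacing $u$ by $u'$ adds at most $2\beta_{k+1}\tau R^2$. Because $\tau\le\nu/(k+1)$, all the error terms together are at most $Q/(k+1)^2$. ∎

### 4.2 Rates in terms of $\kappa$

**Theorem 8.** *Assume (13) and weights of order $\nu$.*

**(a)** *For $k\ge2$ and a constant $c$ depending only on $\kappa$ and the weights,*

$$f(x^k)-f^*\le cQ\cdot\begin{cases}k^{-1}&(\kappa<\nu),\\ k^{-1}\log k&(\kappa=\nu),\\ k^{-\nu/\kappa}&(\kappa>\nu).\end{cases}$$

**(b)** *If $\nu>1$, then $f(x^k)-f^*=O(1/k)$ on every fixed problem, with a constant that depends on the problem.*

**(c)** *If $\nu\ge2\kappa$ and $\tau_k=\min\{1,\nu/(k+1)\}$, then $f(x^k)-f^*\le Q/k$ for all $k\ge1$.*

*Proof.* (a) Put $V_k=V_k(x^*)\ge0$. Since $w_k\ge\gamma$, Lemma 7 gives

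$$V_{k+1}\le(1-\gamma\tau_k)V_k+\frac{Q}{(k+1)^2}.\tag{14}$$

The definition of order gives $\prod_{i=j}^{k-1}(1-\gamma\tau_i)\le e^{\Delta}\bigl(\frac{j+1}{k+1}\bigr)^{\nu\gamma}$. Unrolling (14), we find

$$V_k\le\frac{e^{\Delta}Q}{(k+1)^{\nu\gamma}}\Bigl(1+\sum_{j=1}^k\frac{(j+1)^{\nu\gamma}}{j^2}\Bigr).$$

This yields the three cases.

(b) The optimal set $X^*=\{x\in S:A(x)\preceq f^*B(x)\}$ is compact and convex. Let $u^k$ be the projection of $x^k$ onto $X^*$. Then $\|u^{k+1}-u^k\|\le\|x^{k+1}-x^k\|\le\tau_kR$, so Lemma 7 applies with $u=u^k$ and $u'=u^{k+1}$.

By (a) and compactness, $\|x^k-u^k\|\to0$, and hence $\|y^k-u^k\|\to0$. Since $Y_k\succeq0$, $\langle Y_k,B(y^k)\rangle=1$, and $B$ is uniformly positive definite on $S$, we get $w_k(u^k)\to1$.

Fix $\gamma'\in(1/\nu,1)$. For all large $k$, the sequence $V_k(u^k)$ satisfies (14) with $\gamma'$ in place of $\gamma$. Since $\nu\gamma'>1$, unrolling as in (a) gives $V_k(u^k)=O(1/k)$.

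(c) For $1\le k\le\nu$, Lemma 7 gives $V_k\le Q/\nu\le Q/k$. If $k+1>\nu$, then $\gamma\tau_k\ge2/(k+1)$. By (14) and induction,

$$V_{k+1}\le\frac{k-1}{k+1}\cdot\frac Qk+\frac{Q}{(k+1)^2}\le\frac{Q}{k+1}.\qquad∎$$

On the problems of Theorem 6(a), the choice $\alpha_0=\mu_0/c'^2$ satisfies (13) and gives $Q=O(\log n)=O(\log\log K)$. For $\kappa>\nu$, the upper and lower bounds therefore agree up to a factor $O(\log\log K)$. In particular, $\nu=\kappa$ is the threshold for a uniform $1/k$ rate, up to logarithms. Part (b) shows that the dependence of the hard problem on $K$ in Theorem 6(a) cannot be avoided for the schedule (13).

### 4.3 Complexity in terms of the matrix size

Theorem 8(a) alone gives an iteration count that is exponential in $\kappa$. The next theorem shows that exponential behavior also requires large matrices. It has no explicit dependence on the number $m$ of variables.

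**Theorem 9.** *Run S-APG with (13). Let $0<\epsilon\le Q$ and $P=\lceil4\kappa Q/\epsilon\rceil$. Then $f(x^k)-f^*\le\epsilon$ for some*

$$k\le\exp\bigl(c\,n\log^2P\bigr),$$

*where $c$ is an absolute constant.*

*Proof.* Suppose that $f(x^k)>f^*+\epsilon$ for all $P\le k\le K$. In this range $\tau_k\kappa\le1$, so the factors $1-\tau_kw_k(u)$ lie in $[0,1]$. Put $Z_k=\sum_{i=P}^{k-1}\tau_iY_i$. Unrolling Lemma 7 with a fixed $u\in S$ gives

$$f(x^k)-f(u)\le Q\,e^{-\langle Z_k,B(u)\rangle}+Q/P.\tag{15}$$

Choose $u=(x^k+x^*)/2$. Each Rayleigh quotient at $u$ is a weighted mean of the corresponding quotients at $x^k$ and $x^*$. The weight on $x^*$ is at least $1/(1+\kappa)$. Hence

$$f(x^k)-f(u)\ge\frac{\epsilon}{2\kappa}\ge\frac{2Q}{P},$$

and (15) implies $\langle Z_k,B(u)\rangle\le\log P$. Moreover,

$$B(y^k)\preceq(1+\tau_k\kappa)B(x^k)\preceq2B(x^k)\preceq4B(u).$$

Thus $\langle Z_k,B(y^k)\rangle\le4\log P$, and so $Z_k\preceq4(\log P)B(y^k)^{-1}$.

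Set $G_k=Z_k+\gamma B(x^0)^{-1}$ and $\Gamma=1+4\log P$. Since $\gamma B(x^0)^{-1}\preceq B(y^k)^{-1}$, we obtain $G_k\preceq\Gamma B(y^k)^{-1}$. Using $\langle Y_k,B(y^k)\rangle=1$, we find

$$\frac{\det G_{k+1}}{\det G_k}\ge1+\tau_k\langle Y_k,G_k^{-1}\rangle\ge1+\frac{\tau_k}{\Gamma}\ge e^{\tau_k/(2\Gamma)}.$$

On the other hand, $G_K\preceq\Gamma\kappa B(x^0)^{-1}=\Gamma\kappa^2G_P$. Since $\tau_k\ge1/(k+1)$ by (5),

$$\log\frac{K+1}{P+1}\le\sum_{k=P}^{K-1}\tau_k\le2n\Gamma\log(\Gamma\kappa^2).$$

As $P\ge4\kappa$, this gives $\log(K+1)=O(n\log^2P)$. ∎

Consider problems and parameters for which $P$ is bounded by a polynomial in $n$. Theorem 9 bounds the iteration count by $\exp(O(n\log^2n))$. Theorem 5 with $q=n$ gives such problems that require $\exp(\Omega(n\log n))$ iterations.

## 5 Conclusion

Under the schedule (13), S-APG reaches the rate $O(1/k)$ on every fixed problem, but it can first spend a number of iterations exponential in $n$. For fixed $\kappa>2$, its worst-case exponent is $2/\kappa$, which falls below the exponent of the unaccelerated method when $\kappa>4$. Tuning the stepsizes or smoothing parameters does not remove either obstruction. Averaging weights of order $2\kappa$ remove both.

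Three questions remain. Our examples use box constraints, and we do not know whether volume-constrained trusses can be equally hard. The bounds of Theorems 5 and 9 differ by a factor $\log n$ in the exponent. Finally, we have not optimized the polynomial dependence on $\kappa$ in Theorem 8(c).

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.
2. J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29, 2019.
3. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006.
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
5. A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. *Found. Trends Optim.* 5, 2021.
6. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NIPS, 2017.
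7. O. Hinder, A. Sidford, N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
8. D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943, 2025.
9. N. Nandhan, A. Khademi, A. Silveti-Falls. Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.
10. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.
11. Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Math. Program.* 110, 2007.
12. A. Nishioka, Y. Kanno. A feasible smoothing accelerated projected gradient method for nonsmooth convex optimization. arXiv:2312.07050, 2023.
13. A. Nishioka, M. Toyoda, M. Tanaka, Y. Kanno. On a minimization problem of the maximum generalized eigenvalue: properties and algorithms. arXiv:2312.01603, 2023.
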